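# A short proof of the convergence rate of penalized splines in functional generalized linear models, and its exact range of validity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the theorem of Cardot and Sarda (2005) on penalized spline estimation in the functional generalized linear model, in all cases where its statement is true. As in their paper, the predictor is bounded, its covariance operator is injective, the log-likelihood is strictly concave in the linear predictor, and the coefficient has Hölder smoothness $p$. The estimator uses $k$ knot intervals and a penalty of order $m$ and weight $\rho$. The only probabilistic tool is Chebyshev's inequality.

Under their conditions on $\rho$ and $k$, we obtain existence and uniqueness in full. We obtain their rate whenever $m\le p$ or $k^{-4m}=O(\rho^3)$. The remaining cases occur only if $p<m<3p/2$. For these, a logistic example shows that the published rate is false, and our proof gives the sharp replacement.

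*AMS subject classifications:* 62G08; 62G20; 62J12; 62R10

*Keywords:* Convexity; Functional data; Penalized likelihood; Rate of convergence; Splines

## 1. Introduction

When a scalar response is explained by a curve, the coefficient of a generalized linear model is itself a function. Estimating it is an ill-posed problem, and a common remedy is to expand it in splines and penalize its roughness [12]. Cardot and Sarda [4] proved existence, uniqueness and a rate of convergence for such an estimator, with no condition on the decay of the eigenvalues of the covariance operator. Following Stone [16], they first locate the maximizer of the expected penalized likelihood and then expand the score around it. This requires spectral bounds for B-spline matrices, eigenvalue perturbation, an exponential inequality and several trace estimates.

Later work has mostly sought faster rates in other settings. Du and Wang [5] and Shang and Cheng [14] study smoothing spline estimators under spectral assumptions. Huang and Su [8] give a general two-step convexity argument for penalized splines, in a norm equivalent to the usual $L^2$ norm, which the prediction norm used here is not. Closest to [4] is Kalogridis [9], who uses empirical process theory to treat density power divergence estimators for a binary response. We have not found another proof of the theorem of [4] in its original generality.

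Our starting point is that [4] takes $\rho$ much larger than $n^{-1/2}$, so the penalty can absorb every random error of order $n^{-1/2}$. It is then enough to bound the likelihood around the true coefficient and to compare the estimator with one fixed spline.

The ingredients are familiar. The comparison is the "basic inequality" of penalized estimation [6]. The separation of the loss into a linear and a quadratic part is used systematically in [13]. Replacing an empirical covariance operator by its mean at cost $n^{-1/2}$ is standard in functional regression [3,10]. Extending a local bound by convexity is classical [7]. The global bound that results resembles those derived from self-concordance in [1,11], but needs no third derivative.

Section 2 gives the assumptions. Section 3 states the result and deduces the theorem of [4], with its rate restricted to the case where $m\le p$ or $k^{-4m}=O(\rho^3)$. Section 4 explains why this restriction cannot be removed. Section 5 contains the whole proof of the theorem. Section 6 constructs the counterexample and is not needed for that proof.

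## 2. The model and its assumptions

Let $H=L^2[0,1]$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We observe independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of a pair $(X,Y)$ with values in $H\times\mathbb R$. The variable $X$ is centered, with covariance operator $\Gamma$. Errors are measured by
$$\|h\|_2^2=\langle\Gamma h,h\rangle=E\langle h,X\rangle^2 .$$

The likelihood is that of an exponential family $\exp\{b_1(\eta)y+b_2(\eta)\}\mu(dy)$, where $\mu$ is carried by an interval $S$. The functions $b_1,b_2$ are $C^2$ on $\mathbb R$ with $b_1'>0$, and the mean function $b_3=-b_2'/b_1'$ is $C^1$ with $b_3'>0$. The model states that, for some $\alpha\in H$,
$$E(Y\mid X)=b_3(\langle\alpha,X\rangle).$$
Put $\ell(\eta,y)=-b_1(\eta)y-b_2(\eta)$. With primes denoting derivatives in $\eta$,
$$\ell'(\eta,y)=b_1'(\eta)\,(b_3(\eta)-y),\qquad \ell''(\eta,y)=b_1''(\eta)\,(b_3(\eta)-y)+b_1'(\eta)b_3'(\eta).\tag{1}$$

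We assume the following.

- **(H.0)** $Y\in S$ and $E(Y^2\mid X)\le C_0$ almost surely.
- **(H.1)** $\ell''(\eta,y)>0$ for all $\eta\in\mathbb R$ and $y\in S$.
- **(H.2)** $\Gamma$ is injective.
- **(H.3)** $\|X\|\le C_1$ almost surely.
- **(H.4)** $\alpha$ has $p'$ derivatives and $|\alpha^{(p')}(t)-\alpha^{(p')}(t')|\le C_2|t-t'|^\nu$, with $\nu\in[0,1]$. We set $p=p'+\nu$.

Conditions (H.1)–(H.4) are those of [4]. Condition (H.0) follows from either of the two hypotheses on the law of $Y$ allowed there. If this law belongs to the exponential family, its conditional variance is $(b_3'/b_1')(\langle\alpha,X\rangle)$, and both this and the conditional mean are bounded by (H.3). The alternative is Conditions 2–4 of [16], which include $Y\in S$ and a uniform bound on conditional exponential moments.

The conditions on $\rho$ and $k$ below force $p>0$. If $\nu=0$, we may therefore replace $(p',\nu)$ by $(p'-1,1)$. We assume from now on that $\nu>0$.

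## 3. The estimator and its rate of convergence

Fix integers $q\ge p$ and $0\le m<q$. Let $S_{qk}$ be the space of $C^{q-1}$ functions on $[0,1]$ that are polynomials of degree at most $q$ between consecutive multiples of $1/k$. The estimator $\hat\alpha$ minimizes over $S_{qk}$ the negative penalized log-likelihood
$$F_n(a)=L_n(a)+\frac\rho2\|a^{(m)}\|^2,\qquad L_n(a)=\frac1n\sum_{i=1}^n\ell(\langle a,X_i\rangle,Y_i).$$
Both $\rho$ and $k$ depend on $n$. Theorem 3.1 of [4] assumes
$$\rho\sim n^{(\delta-1)/2}\ \ (0<\delta<1),\qquad \rho^{-1}k^{-2p}+\rho k^{2(m-p)}=O(1),\qquad \rho^2k^{2m}=o(1).\tag{2}$$
It asserts that $\hat\alpha$ exists and is unique with probability tending to one, and that
$$\|\hat\alpha-\alpha\|_2^2=O_P(k/n)+O(k^{-2p})+O(\rho k^{2(m-p)})+O(\rho).\tag{3}$$

We need only the following consequences of (2):
$$\rho\to0,\qquad n\rho^2\to\infty,\qquad k^{-2p}=O(\rho).\tag{4}$$
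Define
$$R=1\quad\text{if } m\le p,\qquad R=\rho^{-(m-p)/(2m)}\quad\text{if } m>p .$$
Once $\rho\le1$, we have $R\ge1$ and $\rho R^2\le1$.

**Theorem 3.1.** *Assume (H.0)–(H.4) and (4). There is a constant $C$ such that, for all large $n$, with probability at least $1-C/(n\rho^2)$:*

(i) *$F_n$ has exactly one minimizer $\hat\alpha$ in $S_{qk}$;*

(ii) *$\|\hat\alpha-\alpha\|_2^2\le C\rho R^3$ and $\|\hat\alpha^{(m)}\|\le CR$.*

**Corollary 3.1.** *Assume (H.0)–(H.4) and (2). Then $\hat\alpha$ exists and is unique with probability tending to one. The bound (3) holds provided that*
$$m\le p\qquad\text{or}\qquad k^{-4m}=O(\rho^3).\tag{5}$$
*The second alternative is automatic when $m\ge3p/2$.*

*Proof.* If $m\le p$, then $\rho R^3=\rho$. If $m>p$, then
$$\frac{\rho k^{2(m-p)}}{\rho R^3}=(k^{4m}\rho^3)^{(m-p)/(2m)},\tag{6}$$
which is bounded away from zero under (5). In both cases, with probability tending to one, the error is at most a fixed multiple of the deterministic terms of (3). Finally, (4) gives $k^{-4m}=O(\rho^{2m/p})$, and this is $O(\rho^3)$ when $m\ge 3p/2$. ∎

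**Remark 3.1.** For $m\le p$, Theorem 3.1 is stronger than (3). It needs no upper bound on $k$, and the term $k/n$ is absent. In particular it contains Corollary 3.1 of [4].

## 4. Discussion

### 4.1. Why is the proof short?

The likelihood is expanded at $\alpha$, where the score is already centered, so no population maximizer is needed. The random quantities are three averages that do not depend on $k$, so no B-spline matrix appears. The lower bound for $L_n$ holds on all of $H$, so there is no localization step. A single estimate then bounds a whole sublevel set of $F_n$, and this gives existence, uniqueness and the rate together. The argument relies on $n\rho^2\to\infty$ and says nothing about smaller penalties, which are also outside the theorem of [4].

### 4.2. Can condition (5) be removed?

It cannot. The passage from (18) to (19) in [4] requires $k^{2(m-p)}=O(1)$, whereas (2) only provides $\rho k^{2(m-p)}=O(1)$. The argument there thus applies to $m\le p$. For $m>p$ the estimator can be unbounded in $H$, and the curvature of the likelihood can degenerate. The next result shows that our bound $\rho R^3=\rho^{(3p-m)/(2m)}$ is then sharp over the class of models considered.

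**Proposition 4.1.** *Let $0<p<m<q$, let $\rho$ and $k$ satisfy (4), and let $\varepsilon_n>0$ satisfy $\liminf\varepsilon_n=0$. There are a logistic model satisfying (H.0)–(H.4), not depending on $n$, and a subsequence of sample sizes along which*
$$\varepsilon_n\to0\qquad\text{and}\qquad P\big(\|\hat\alpha-\alpha\|_2^2\ge\varepsilon_n\,\rho R^3\big)\to1 .$$

Suppose that (2) holds and (5) fails. Then $m\ge1$, so $k=o(1/\rho)$ and $k/n=o(\rho)$. Hence (3) would give an error $O_P(\rho k^{2(m-p)})$. But the ratio (6) has lower limit zero. Taking its square root as $\varepsilon_n$, we obtain a model in which, along a subsequence, the error exceeds $\varepsilon_n^{-1}\rho k^{2(m-p)}$ with probability tending to one. This contradicts (3).

Therefore, **under (2), the bound (3) holds for every model satisfying (H.0)–(H.4) if and only if (5) holds.** For example, take cubic splines with $m=2$, $p=3/2$ and $k\sim\rho^{-1/3}$. The last two conditions in (2) are met and (3) predicts $\rho^{2/3}$, while the sharp bound is $\rho^{5/8}$.

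### 4.3. The case of a uniformly concave likelihood

Suppose that $\ell''\ge w>0$ on $\mathbb R\times S$, as in the Gaussian linear model. The proof of Lemma 5.1 can then be repeated with $W_i=w$ and $\theta=1$, giving the additional lower bound $\frac w2\|h\|_2^2-C\rho(1+\|h\|)^2$. Section 5.3 shows that $\|\hat\alpha-\alpha\|\le CR$, so the comparison made there now yields $\|\hat\alpha-\alpha\|_2^2\le C\rho R^2$. For $m>p$, (4) gives $R^2=O(k^{2(m-p)})$. For these models, (3) therefore holds without (5).

## 5. Proof of Theorem 3.1

Throughout, $n$ is large enough that $\rho\le1$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. We use two lemmas, of which only the first involves probability.

**Lemma 5.1.** *There is an event $\Omega_n$ of probability at least $1-C/(n\rho^2)$ on which*

(i) *$\displaystyle L_n(\alpha+h)-L_n(\alpha)\ge \frac{c\,\|h\|_2^2}{1+\|h\|}-2\rho\,(1+\|h\|)$ for all $h\in H$;*

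(ii) *$L_n(\alpha+h)-L_n(\alpha)\le\rho+C\|h\|^2$ whenever $\|h\|\le1$.*

**Lemma 5.2.**

(i) *Every $a\in S_{qk}$ satisfies $\|a\|\le C(\|a\|_2+\|a^{(m)}\|)$.*

(ii) *There is $s\in S_{qk}$ with $\|s-\alpha\|^2+\rho\|s^{(m)}\|^2\le C\rho R^2$.*

### 5.1. Proof of Lemma 5.1

Put $\eta_i=\langle\alpha,X_i\rangle$. By (H.3), these variables stay in a fixed compact interval. For $0<r\le1$ let
$$W_i=\min_{|u|\le rC_1}\ell''(\eta_i+u,Y_i)>0 .$$
Since $b_1''$ and $b_2''$ are bounded and uniformly continuous on compact sets,
$$\max_{|u|\le C_1}\ell''(\eta_i+u,Y_i)\le C(1+|Y_i|),\qquad W_i\ge\ell''(\eta_i,Y_i)-\omega(r)(1+|Y_i|),\tag{7}$$
where $\omega(r)$ is deterministic and tends to $0$ with $r$. By (1), $E(\ell''(\eta_i,Y_i)\mid X_i)=(b_1'b_3')(\eta_i)$, which is bounded away from zero. In view of (H.0), we can fix $r$ and $\kappa>0$ so that $E(W_i\mid X_i)\ge\kappa$.

Consider
$$Z_n=\frac1n\sum_i\ell'(\eta_i,Y_i)X_i,\qquad A_n=\frac1n\sum_iW_i\,X_i\otimes X_i,\qquad M_n=\frac1n\sum_i|Y_i| .$$
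Each is an average of i.i.d. square integrable elements of a Hilbert space, namely $H$, the Hilbert–Schmidt operators on $H$, and $\mathbb R$. Each therefore has mean squared distance at most $C/n$ from its expectation. Let $\Omega_n$ be the event that all three are within $\rho$ of their expectations. Chebyshev's inequality gives $P(\Omega_n)\ge1-C/(n\rho^2)$. By (1), $EZ_n=0$. Thus, on $\Omega_n$,
$$\|Z_n\|\le\rho,\qquad M_n\le C,\qquad\langle A_nh,h\rangle\ge\kappa\|h\|_2^2-\rho\|h\|^2\quad(h\in H).\tag{8}$$

Let $D_i(u)=\ell(\eta_i+u,Y_i)-\ell(\eta_i,Y_i)-\ell'(\eta_i,Y_i)u$ and $u_i=\langle h,X_i\rangle$. Then
$$L_n(\alpha+h)-L_n(\alpha)=\langle Z_n,h\rangle+\frac1n\sum_iD_i(u_i).$$
If $\|h\|\le1$, Taylor's formula and (7) give $D_i(u_i)\le C(1+|Y_i|)\|h\|^2$, and (ii) follows from (8).

For arbitrary $h$, put $\theta=r/(1+\|h\|)$, so that $\theta\le1$ and $|\theta u_i|\le rC_1$. The function $D_i$ is convex and vanishes at $0$. Convexity and then Taylor's formula give
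$$D_i(u_i)\ge\frac{D_i(\theta u_i)}{\theta}\ge\frac\theta2\,W_iu_i^2 .$$
Averaging over $i$ and using (8),
$$L_n(\alpha+h)-L_n(\alpha)\ge-\rho\|h\|+\frac\theta2\big(\kappa\|h\|_2^2-\rho\|h\|^2\big).$$
Since $\theta\|h\|\le1$, this proves (i) with $c=r\kappa/2$. ∎

### 5.2. Proof of Lemma 5.2

Both facts are standard; compare (17)–(18) in [4] and Lemma 8 in [15].

(i) Write $a=a_0+a_1$, where $a_0$ is the Taylor polynomial of degree $m-1$ of $a$ at $0$, with $a_0=0$ if $m=0$. The integral form of the remainder gives $\|a_1\|\le\|a^{(m)}\|$. By (H.2), $\|\cdot\|_2$ is a norm, so it is equivalent to $\|\cdot\|$ on the polynomials of degree less than $m$. Hence
$$\|a_0\|\le C\|a_0\|_2\le C(\|a\|_2+C_1\|a_1\|),$$
and (i) follows.

(ii) We use the Jackson theorem for splines [2]. It states that if $f\in C^{j}[0,1]$ with $j\le q$, and a partition of $[0,1]$ has mesh $\Delta$, then some $C^{q-1}$ spline of degree $q$ on this partition is uniformly within $C_q\Delta^j\omega(f^{(j)};\Delta)$ of $f$. Here $\omega(\cdot\,;\Delta)$ is the modulus of continuity.

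Let $\bar m=\max(m,p)$ and $\lambda=\max(k^{-1},\rho^{1/(2\bar m)})$. By (4), $\lambda$ is of exact order $\rho^{1/(2\bar m)}$. Hence $\lambda^{2p}\le C\rho R^2$ and $\lambda^{p-m}\le CR$.

Merge the knot intervals into consecutive blocks of $\lfloor k\lambda\rfloor$ intervals, the last block absorbing the remainder. All blocks have length between $\lambda/2$ and $2\lambda$. The Jackson theorem, applied to this coarser partition, gives $s\in S_{qk}$ with $\sup|s-\alpha|\le C\lambda^p$.

On a block $I$, let $\alpha_I$ be the Taylor polynomial of degree $p'$ of $\alpha$ at the left endpoint. By (H.4), $s-\alpha_I$ is a polynomial of degree at most $q$ that is bounded by $C\lambda^p$ on $I$. Rescaling $I$ to $[0,1]$ and using the equivalence of norms on such polynomials, we get $|(s-\alpha_I)^{(m)}|\le C\lambda^{p-m}$ on $I$. Since $|\alpha_I^{(m)}|\le C$, it follows that $\|s^{(m)}\|\le CR$. ∎

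### 5.3. End of the proof

Work on $\Omega_n$, with $s$ as in Lemma 5.2(ii). Since $\rho R^2\to0$, we have $\|s-\alpha\|\le1$ for large $n$. Lemma 5.1(ii) then gives
$$F_n(s)\le L_n(\alpha)+C\rho R^2 .$$
Let $a$ be any element of
$$\mathcal K=\{a\in S_{qk}:F_n(a)\le F_n(s)\},$$
and put $h=a-\alpha$ and $T=1+\|h\|$. By Lemma 5.1(i),
$$\frac{\|h\|_2^2}{T}+\rho\|a^{(m)}\|^2\le C\rho\,(T+R^2).\tag{9}$$
Lemma 5.2(i), (9) and $\rho R^2\le1$ now give
$$T^2\le C\big(1+\|h\|_2^2+\|a^{(m)}\|^2\big)\le C(1+\rho T)(T+R^2)\le C(2T+R^2)+C\rho T^2 .$$
For large $n$ the last term is at most $T^2/2$, so $T\le CR$. Returning to (9), every $a\in\mathcal K$ satisfies
$$\|a-\alpha\|\le CR,\qquad\|a-\alpha\|_2^2\le C\rho R^3,\qquad\|a^{(m)}\|\le CR .$$

The set $\mathcal K$ is thus nonempty, closed and bounded in a finite-dimensional space. So $F_n$ attains its minimum, and every minimizer satisfies (ii).

Suppose that $a\ne a'$ are two minimizers. Both $\ell(\cdot,Y_i)$ and $\|\cdot\|^2$ are strictly convex, so $\langle a-a',X_i\rangle=0$ for all $i$ and $(a-a')^{(m)}=0$. Then $F_n$ is constant on the line through $a$ and $a'$, which contradicts the boundedness of $\mathcal K$. This proves (i). ∎

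## 6. Proof of Proposition 4.1

In the logistic model, $Y\in\{0,1\}$ and $\ell'(\eta,y)=\sigma(\eta)-y$, where $\sigma(\eta)=e^\eta/(1+e^\eta)$. Conditions (H.0) and (H.1) hold.

We let $X$ take values $\phi_j+\gamma_j\psi_j$, where $\phi_j$ oscillates rapidly, $\psi_j$ is smooth and $\gamma_j$ is small. The penalty prevents the estimator from fitting the signal along $\phi_j$, so it compensates with a large multiple of $\psi_j$. This is costly on the rare event $X=\pm\psi_j$.

### 6.1. Construction of the model

For $j\ge1$ put
$$N_j=4^{j/(m-p)},\qquad\tau_j=2^{-j}N_j^{-p},\qquad K_j=2^{(m+2)j}/\tau_j .$$
We choose sample sizes $n_1<n_2<\cdots$ recursively. Write $\rho_j,k_j,R_j$ for the values at $n=n_j$, and set
$$\lambda_j=\rho_j^{1/(2m)},\qquad\gamma_j=K_j\lambda_j^m,\qquad\pi_j=\rho_jR_j=\lambda_j^{m+p}.$$
Since $\rho\to0$, $k\to\infty$ and $\liminf\varepsilon_n=0$, we can choose $n_j$ so that the following hold.

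- $\gamma_j\le1$, $\pi_j\le4^{-j}$ and $\varepsilon_{n_j}\le2^{-j}(\tau_j/K_j)^2$.
- There is an even integer $f_j\in[N_j/\lambda_j,\,2N_j/\lambda_j]$, with $f_j>mf_{j-1}$ if $j>1$.
- There is $\psi_j\in S_{qk_j}$, supported in $[2^{-j-1},2^{-j}]$, with $\|\psi_j\|=1$ and $\|\psi_j^{(m)}\|\le C2^{mj}$.

For the last point, normalize a B-spline whose $q+2$ knots are equally spaced multiples of $1/k_j$, with spacing of order $2^{-j}$.

Let $g(t)=\sin^{2m}(\pi t)$ and define
$$\alpha(t)=\sum_j2^{-j}f_j^{-p}g^{(m)}(f_jt),\qquad\phi_j(t)=g^{(m)}(f_jt)\,\mathbf 1_{[1/2,1]}(t).$$
The $p'$th derivative of $f_j^{-p}g^{(m)}(f_jt)$ has increments at most $Cf_j^{-\nu}\min(1,f_j|t-t'|)\le C|t-t'|^\nu$. Hence (H.4) holds.

The trigonometric polynomial $g^{(m)}$ contains only the frequencies $1,\dots,m$. The conditions on the $f_j$ therefore make the $\phi_j$ orthogonal, with a common nonzero norm. Also, $g$ and its first $m-1$ derivatives vanish at the integers, so $m$ integrations by parts produce no boundary terms. These two facts give
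$$\langle\alpha,\phi_j\rangle\ge c\,\tau_j\lambda_j^p,\qquad|\langle a,\phi_j\rangle|\le f_j^{-m}\|a^{(m)}\|\quad(a\in C^m[0,1]).\tag{10}$$

Put $x_j=\phi_j+\gamma_j\psi_j$, and complete the orthonormal family $(\psi_j)$ to an orthonormal basis of $H$ with vectors $e_l$. Let $X$ equal $\pm x_j$ with probability $2^{-j-1}$ and $\pm\psi_j$ with probability $\pi_j$. Spread the remaining probability, which is at least $1/6$, over the $\pm e_l$, giving each a positive mass. In all cases the two signs are equally likely.

Then $X$ is centered and bounded. Condition (H.2) holds because every vector of the basis has positive mass. The only values of $X$ not orthogonal to $\psi_j$ are $\pm x_j$ and $\pm\psi_j$.

### 6.2. The lower bound

The model is now fixed, so the constants of Section 5 do not depend on $j$. Take $n=n_j$, and let $\hat w$ and $\hat\pi$ be the sample frequencies of $\pm x_j$ and $\pm\psi_j$. Since $n2^{-j-1}\ge n\pi_j\ge n\rho_j\to\infty$, Chebyshev's inequality shows that the event
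$$\Omega_n\cap\{\hat w\ge2^{-j-2}\}\cap\{\hat\pi\le2\pi_j\}$$
has probability tending to one. We work on this event and put $h=\hat\alpha-\alpha$.

The function $d(x)=\sigma(\langle\hat\alpha,x\rangle)-\sigma(\langle\alpha,x\rangle)$ is odd and bounded by $1$. The derivative of $F_n$ at $\hat\alpha$ in the direction $\psi_j$ vanishes, that is,
$$\hat w\gamma_j\,d(x_j)+\hat\pi\,d(\psi_j)+\langle Z_n,\psi_j\rangle+\rho_j\langle\hat\alpha^{(m)},\psi_j^{(m)}\rangle=0 .$$
By (8) and Theorem 3.1(ii), the last three terms are at most $C2^{mj}\lambda_j^{m+p}$ in absolute value. Therefore
$$|d(x_j)|\le C2^{(m+1)j}\lambda_j^p/K_j=C2^{-j}\tau_j\lambda_j^p .$$
This tends to zero, $\langle\alpha,x_j\rangle$ is bounded, and $\sigma^{-1}$ is Lipschitz on compact subsets of $(0,1)$. So, for large $j$,
$$|\langle h,x_j\rangle|\le C2^{-j}\tau_j\lambda_j^p .$$
Next, (10) and Theorem 3.1(ii) give
$$|\langle\hat\alpha,\phi_j\rangle|\le Cf_j^{-m}R_j\le CN_j^{-m}\lambda_j^p=C2^{-j}\tau_j\lambda_j^p .$$
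Combining these two bounds with the first part of (10),
$$\gamma_j\langle h,\psi_j\rangle=\langle\alpha,\phi_j\rangle-\langle\hat\alpha,\phi_j\rangle+\langle h,x_j\rangle\ge(c-C2^{-j})\,\tau_j\lambda_j^p .$$
Since $\lambda_j^{p-m}=R_j$, we get $\langle h,\psi_j\rangle\ge\frac c2(\tau_j/K_j)R_j$ for large $j$. Consequently, for large $j$,
$$\|h\|_2^2\ge\pi_j\langle h,\psi_j\rangle^2\ge\frac{c^2}{4}\,(\tau_j/K_j)^2\rho_jR_j^3\ge\varepsilon_{n_j}\,\rho_jR_j^3 .$$
As $\varepsilon_{n_j}\le2^{-j}\to0$, the proposition is proved. ∎
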